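\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem*{notations}{Notations}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Adaptation Limits of Dirichlet Pseudo-Counts\\ with Jointly Tuned Linear Coefficients\\ under Rough Input Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet logistic Gaussian process (DLGP) of Oura and Ito evaluates a black-box stochastic system by fitting one input density per robustness level and then tuning a linear conservativeness parameter on the whole data set. We ask how much such tuning can achieve. Let each level supply $K$ arbitrary functions of its own inputs, and let the pseudo-counts be clipped linear combinations of them, with total mass at most $N^2$ for $N$ observations. An oracle may choose the coefficients. The DLGP has $K=2$ for every kernel and hyper-prior. We assume that the level-wise fits do not use the true input density, and that this density may be as rough as the roughest probability vector under consideration. We prove that the minimax $L^2$ rate $N^{-r(\beta)}$, $r(\beta)=\beta/(2\beta+d)$, is attainable at any $K$ values of the H\"older smoothness $\beta$, but is missed by a power of $N$ at one of any $K+1$ values. Over an interval $[\beta_-,\beta_+]$, the best effective sample size is $N^{K/(K+2\Delta)}$ up to logarithms, where $\Delta=r(\beta_+)-r(\beta_-)$, provided that $\beta_+\le2\beta_-+d/2$; for $K=2$, $\beta_+\le3\beta_-+d$ suffices. On every interval, adaptation up to logarithms is possible exactly when $K$ is at least of order $\log N/\log\log N$.
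\end{abstract}

\section{Introduction}
A simulation of a safety-critical system can be costly, so a method that evaluates the system should use its samples efficiently. In \cite{oura}, Oura and Ito have divided the robustness degree of a trajectory into finitely many levels and estimated the probability of each level as a function of the input. Their Dirichlet logistic Gaussian process (\textsf{DLGP}) has two stages. First, a logistic Gaussian process (LGP) is fitted to the inputs of each level. Second, $\lambda$ posterior standard deviations are subtracted from each posterior mean, where the conservativeness parameter $\lambda$ is tuned on all the data. The results serve as pseudo-counts of a Dirichlet distribution, as in \cite{charpentier}. The convergence theorem stated in \cite{oura} concerns a fixed $\lambda$ and gives no rate. In \cite{carlotti}, the authors have proved a consistency result, also without a rate, for pseudo-counts that use a different factorization.

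It has long been advised that a ratio of densities be estimated directly \cite{vapnik,sugiyama}, and direct estimators have rates governed by the smoothness of the ratio \cite{kpotufe}. In \cite{kelsall}, the authors have shown the advantage of choosing the two bandwidths of a ratio of kernel estimators jointly. These works do not say how much joint tuning is needed when the separate fits are arbitrary. For the \textsf{DLGP}, it is conceivable that a good hierarchical prior and a good $\lambda$ would together adapt to the unknown smoothness of the system.

The closest lower bounds that we know concern the bias--variance trade-off. In \cite{low,derumigny}, the authors have proved that any estimator with a small bias must have a large variance. Such bounds bear on the ratio of two independent fits, whose variances add up on the logarithmic scale. Unfortunately, joint tuning removes the independence. A fit may be poor in expectation and be used only when it happens to be good, and a linear combination of poor fits may be good through cancellation. In \cite{szabo}, the authors have shown that adaptation can fail when distributed machines tune their priors locally. In \cite{tsybakov}, the author has determined the cost of learning the best linear combination of given functions. Our question is how good that best combination can be.

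In this paper, we answer the question for estimators in which each level supplies $K$ functions and the coefficients are tuned jointly. Throughout, the level-wise fits do not use the true input density, the pseudo-counts have mass at most $N^2$, and the input density is only assumed to be as smooth as the roughest probability vector under consideration, or less. We make the following contributions.
\begin{enumerate}
\item We show that such an estimator can be minimax at any $K$ smoothness values, and loses a power of $N$ at one of any $K+1$ values, even with oracle coefficients. Thus no choice of kernels, hyper-priors, and $\lambda$ makes the \textsf{DLGP} minimax at three values.
\item We find the exact exponent of the best effective sample size over a smoothness interval that satisfies the width condition (\ref{range}).
\item We show that, over any interval, order $\log N/\log\log N$ functions per level are necessary and sufficient for adaptation up to logarithms.
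\end{enumerate}
The main work is the lower bound for $K\ge2$. The matching estimators use local log-polynomial fits, and we do not claim that LGP posteriors attain the bounds.

Section \ref{setup} defines the estimators and their risk. Section \ref{method} constructs the matching estimator. Section \ref{analysis} states and proves the bounds, and Section \ref{example} works them out for two-dimensional inputs.

\begin{notations}
We write $[m]=\{1,\dots,m\}$ and $\Lambda=\log N$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm on $[0,1]^d$. For $\beta>0$, $\|f\|_{C^\beta}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of those of top order. We set $\|f\|_{C^0}=\|f\|_\infty$. Positive constants $c,C$ may change from line to line. They never depend on $N$, on $K$, or on the estimator.
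\end{notations}

\section{Problem setup}\label{setup}
Let $\mathcal X=[0,1]^d$. The inputs $x_1,\dots,x_N$ are i.i.d.\ with density $p$. Given an input $x$, the system produces a trajectory whose robustness degree lies in level $l\in[m]$ with probability $\pi_l(x)$, where $m\ge2$. Let $X_l$ be the sequence of inputs that led to level $l$, and let $N_l$ be its length. We fix Dirichlet prior parameters $a_1,\dots,a_m>0$.

\begin{definition}\label{def}
An \emph{estimator of dimension $K$} is a Dirichlet mean $\hat\pi_l=\alpha_l/\sum_{l'}\alpha_{l'}$ with
\begin{equation}\label{form}
\alpha_l(x)=\max\{u_l(x),a_l\},\qquad u_l\in\mathcal V_l,\qquad \int_{\mathcal X}\alpha_l\le N^2 .
\end{equation}
Here $\mathcal V_l$ is the span of $K$ real functions on $\mathcal X$ that are computed measurably from $X_l$, the counts $(N_1,\dots,N_m)$, and a shared random seed independent of the data. The choice of $u_l\in\mathcal V_l$ may depend on all the data and on the true $(\bm\pi,p)$. The estimator is \emph{data-driven} if this choice does not use the true $(\bm\pi,p)$.
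\end{definition}

\begin{remark}\label{dlgp}
Let $p_{\mathrm E}(\cdot|l)$ and $p_\sigma(\cdot|l)$ be the mean and the (finite) standard deviation of the LGP posterior given $X_l$. The \textsf{DLGP} parameter function can be written as
\[
\alpha_l=\max\bigl\{a_l+N_lp_{\mathrm E}(\cdot|l)-\lambda N_lp_\sigma(\cdot|l),\ a_l\bigr\},\qquad\lambda\ge0,
\]
and its integral is at most $N_l+a_l$. Hence, for large $N$, the \textsf{DLGP} has dimension $1$ if $\lambda$ is fixed and dimension $2$ however $\lambda$ is tuned. This holds for all kernels, hyper-priors, grids, and samplers, and even if each level has its own $\lambda$. Choosing jointly among $K_0$ such models gives dimension $2K_0$.
\end{remark}

Fix $\gamma\ge0$, the smoothness of the input density. Let $\mathcal P(\beta)$ be the set of pairs $(\bm\pi,p)$ such that
\[
p\ge\tfrac12,\qquad\|p\|_{C^\gamma}\le2,\qquad\pi_l\ge\tfrac1{4m},\qquad\|\pi_l\|_{C^\beta}\le2\quad(l\in[m]).
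\]
The risk of an estimator is $R_N(\beta)=\sup_{\mathcal P(\beta)}\E\|\hat{\bm\pi}-\bm\pi\|_2$. The usual minimax rate is $N^{-r(\beta)}$ with $r(\beta)=\beta/(2\beta+d)$ \cite{stone,yang}. For $0<\beta_-<\beta_+$, we define the \emph{effective sample size}
\[
\neff=\sup\bigl\{n>0\;\big|\;R_N(\beta)\le n^{-r(\beta)}\text{ for all }\beta\in[\beta_-,\beta_+]\bigr\}.
\]
Intuitively, $\neff$ is the number of simulations with which an ideal method would give the same guarantee.

\begin{problem}
Given $K$, determine at how many smoothness values an estimator of dimension $K$ can attain the minimax rate, and how large its effective sample size can be.
\end{problem}

\section{Pseudo-Counts with \texorpdfstring{$K$}{K} Resolutions}\label{method}
This section constructs the estimator that matches our lower bounds. Fix an upper bound $\bar\beta$ on the smoothness. A \emph{width} is the reciprocal of a positive integer. A width $h_j$ divides $\mathcal X$ into $D_j=h_j^{-d}$ cubic cells, and its \emph{noise level} is $\nu_j=\sqrt{D_j/N}$.

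\subsection{Level-Wise Modeling}
Fix a cell of width $h_j$ and rescale it to the unit cube, with variable $t$. Let $\mu_l$ put mass $D_j/N$ at each rescaled point of $X_l$ in the cell. Among the polynomials $g$ of degree at most $\lceil\bar\beta\rceil-1$ with $\|g\|_\infty\le B_0$, let $\hat g_l$ be the minimizer of least $L^2$ norm of
\begin{equation}\label{contrast}
\int e^{-g}\dd\mu_l+\int g\dd t .
\end{equation}
The constant $B_0$ is fixed in the proof of Lemma \ref{upper}. We define $G_{l,j}=e^{\hat g_l}$ on each cell, and we let $\hat{\bm\pi}^{(j)}$ be the Dirichlet mean with parameters $a_l+NG_{l,j}$.

The criterion (\ref{contrast}) is a local version of the exponential loss of \cite{vuffray,shah}. Without the constraint, multiplying $\mu_l$ by the exponential of an admissible polynomial just adds that polynomial to the minimizer. The input density therefore contributes almost the same factor to every level, and this factor cancels. Local polynomial regression is insensitive to the input density in a similar way \cite{fan}.

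\subsection{Joint Selection of the Resolution}
Given widths $h_1\le\dots\le h_K$, we select one by the rule of Goldenshluger and Lepski \cite{gl}. With the constant $C_0$ of (\ref{single}) below, set
\begin{equation}\label{crit}
\mathrm{crit}(j)=\max_{i\le j}\bigl(\|\hat{\bm\pi}^{(j)}-\hat{\bm\pi}^{(i)}\|_2-2C_0\nu_i\bigr)_++2C_0\nu_j .
\end{equation}
Algorithm \ref{alg} is data-driven and has dimension $K$ for large $N$.

\begin{algorithm}[ht]
\caption{Pseudo-counts with $K$ resolutions}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_1,\dots,X_m$ and widths $h_1\le\dots\le h_K$.
\FOR{$l=1,\dots,m$}
\STATE Fit $G_{l,1},\dots,G_{l,K}$ from $X_l$ and $N$ by (\ref{contrast}).
\ENDFOR
\STATE Let $\hat\jmath$ minimize (\ref{crit}).
\RETURN $\alpha_l=a_l+NG_{l,\hat\jmath}$ for $l\in[m]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $K=2$, the estimator can be given the algebraic form of the \textsf{DLGP}. Put $U_l=e^{2B_0}NG_{l,1}$ and $V_l=U_l-NG_{l,2}\ge0$. Then $\max\{U_l-\lambda V_l,0\}+a_l$ switches between the two resolutions as $\lambda$ goes from $0$ to $1$. The factor $e^{2B_0}$ is common to all levels and does not affect the proofs.
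\end{remark}

\section{Theoretical Analysis for Jointly Tuned Pseudo-Counts}\label{analysis}
The first theorem counts the smoothness values at which the minimax rate can be attained.

\begin{theorem}\label{count}
Fix $K\ge1$ and $0<\beta_1<\dots<\beta_{K+1}$, and suppose that $\gamma\le\beta_1$.
\begin{description}
\item[(a)] For any $K$ of these values, a data-driven estimator of dimension $K$ satisfies $R_N(\beta_k)=O(N^{-r(\beta_k)})$ at all of them.
\item[(b)] There is $\tau>0$ such that, for all large $N$, every estimator of dimension $K$ satisfies
\[
\max_{k\in[K+1]}N^{r(\beta_k)}R_N(\beta_k)\ge N^\tau .
\]
\end{description}
\end{theorem}

The second theorem gives the exact loss over an interval.

\begin{theorem}\label{exact}
Fix $0<\beta_-<\beta_+$, suppose that $\gamma\le\beta_-$, and let $\Delta=r(\beta_+)-r(\beta_-)$. There are $c,C>0$ such that the following hold for all large $N$ and all $1\le K\le c\log N/\log\log N$.
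\begin{description}
\item[(a)] A data-driven estimator of dimension $K$ satisfies $\neff\ge cN^{K/(K+2\Delta)}$.
\item[(b)] Suppose that
\begin{equation}\label{range}
r(\beta_+)+(1-1/K)\Delta\le\tfrac12 .
\end{equation}
Then every estimator of dimension $K$ satisfies $\neff\le N^{K/(K+2\Delta)}(\log N)^C$.
\end{description}
\end{theorem}

Condition (\ref{range}) always holds for $K=1$. For $K=2$ it is equivalent to $\beta_+\le3\beta_-+d$, and it holds for every $K$ if $\beta_+\le2\beta_-+d/2$. The next statement does not need it.

\begin{corollary}\label{cor}
Fix $0<\beta_-<\beta_+$ with $\gamma\le\beta_-$. Estimators of dimension $K_N$ can achieve $\neff\ge N/(\log N)^{O(1)}$ if and only if $\liminf_N K_N\log\log N/\log N>0$.
\end{corollary}

We prove these results through three lemmas.

\subsection{Risk of the Proposed Estimator}
\begin{lemma}\label{upper}
Let $K\le\Lambda$ and $D_j\ge\Lambda$ for all $j$. Then Algorithm \ref{alg} satisfies $R_N(\beta)\le C\min_j(h_j^\beta+\nu_j)$ for all $\beta\in(0,\bar\beta]$.
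\end{lemma}

\begin{proof}
Fix $j$ and a rescaled cell, and let $\varphi$ be the vector of an orthonormal basis of the polynomials used in (\ref{contrast}). The mean of $\mu_l$ has density $\pi_lp\ge1/(8m)$.

Since $1/2\le p\le2$ and $e^{-g}/2+g\ge|g|-C$, the functional $\int(pe^{-g}+g)\dd t$ has an unconstrained polynomial minimizer $g_p$ with $\|g_p\|_\infty\le C$. It satisfies $\int\varphi e^{-g_p}p\dd t=\int\varphi\dd t$. Let $q_l$ be a Taylor polynomial of $\log\pi_l$, so that $|q_l-\log\pi_l|\le Ch_j^\beta$ on the cell. Put $g_l^\circ=g_p+q_l$, and let $B_0$ be a constant that always bounds $\|g_l^\circ\|_\infty$. Define
\[
\xi_l=\int\bigl(\varphi e^{-g_l^\circ},\ \varphi\varphi^\top\bigr)\,(\mathrm d\mu_l-\pi_lp\dd t).
\]
The gradient of (\ref{contrast}) at $g_l^\circ$ has norm at most $Ch_j^\beta+|\xi_l|$. If $|\xi_l|\le1/(16m)$, the Hessian is at least $e^{-B_0}/(16m)$ times the identity on the constraint set, and so
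\[
\|\hat g_l-g_l^\circ\|_\infty\le C(h_j^\beta+|\xi_l|).
\]
Otherwise the same bound holds because its left side is at most $2B_0$. Hence
\[
\log(a_l+NG_{l,j})=\log N+g_p+\log\pi_l+O(h_j^\beta+|\xi_l|+1/N).
\]
The first two terms cancel in the Dirichlet mean, which is a Lipschitz function of the logarithms of the parameters. Thus $\|\hat{\bm\pi}^{(j)}-\bm\pi\|_2\le C(h_j^\beta+\Xi+1/N)$, where $\Xi^2$ is the average of $\sum_l|\xi_l|^2$ over the cells.

The variable $\Xi$ is the norm of the average of $N$ centered i.i.d.\ vectors. These have norm at most $C\sqrt{D_j}$. Their variance in any unit direction is at most $C$, because each cell has probability at most $2/D_j$. So $\E\Xi\le C\nu_j$, and Talagrand's inequality \cite{bousquet} gives
\[
\Xi\le2\E\Xi+C\sqrt{\Lambda/N}+C\Lambda\sqrt{D_j}/N\le C\nu_j
\]
with probability at least $1-N^{-2}$. Therefore, with probability at least $1-KN^{-2}$,
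\begin{equation}\label{single}
\|\hat{\bm\pi}^{(j)}-\bm\pi\|_2\le C_0(h_j^\beta+\nu_j)\qquad\text{for all }j,
\end{equation}
where $C_0$ does not depend on $\beta$. On this event, $\mathrm{crit}(j)\le2C_0(h_j^\beta+\nu_j)$. Moreover, (\ref{crit}) gives $\|\hat{\bm\pi}^{(\hat\jmath)}-\hat{\bm\pi}^{(j)}\|_2\le\mathrm{crit}(\hat\jmath)+\mathrm{crit}(j)\le2\,\mathrm{crit}(j)$. The error is thus at most $5C_0(h_j^\beta+\nu_j)$ for every $j$. Outside the event it is at most $2$.
\end{proof}

\subsection{Compression of Noise-Stable Lists}
For integers $2\le b\le M$, the \emph{$(M,b)$-channel} maps $\theta\in\mathbb Z_M^D$ to
\[
Y=(I_i,\ \theta_i+I_iU_i)_{i\in[D]},
\]
where the $I_i$ are fair bits, the $U_i$ are uniform on $\{0,\dots,b-1\}$, and all are independent. We call $(I_i,U_i)_i$ the noise of the channel.

The next lemma says that a vector which can be guessed both from $\theta$ and from $Y$ can be guessed, less precisely, from neither. It allows lists of guesses, and this is what handles the tuning. The proof combines Ball's Markov type inequality \cite{ball} with the entropy method for counting paths \cite{szegedy}. Related bounds for exact agreement appear in \cite{bogdanov}.

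\begin{lemma}\label{compress}
Let $\theta$ be uniform on $\mathbb Z_M^D$, let $Y$ be the output of the $(M,b)$-channel, and put $T=\lceil4(M/b)^2\log(2MD)\rceil$. Let $\mathcal L(\theta)$ and $\mathcal L'(Y)$ be lists of at most $J$ points of a Hilbert space. For $\epsilon>0$ and $0<\eta\le1/2$, there is a nonrandom set $\mathcal N$ of at most $J(J^2/\eta)^{5T}$ points with the following property. With probability at least $1-\eta$, every point of $\mathcal L(\theta)$ within $\epsilon$ of $\mathcal L'(Y)$ is within $8\sqrt T\epsilon$ of $\mathcal N$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $(\theta,Y)$. For any law $Q$ of such a pair, let $Q^*$ be the law of the stationary Markov chain $\theta^0,Y^1,\theta^1,\dots,Y^T,\theta^T$ in which every adjacent pair has law $Q$.

We first show that $P^*$ mixes. Each coordinate of $\theta^t$ is an independent random walk with steps $I(U-U')$, where $U'$ is an independent copy of $U$. Its nontrivial eigenvalues are $(1+|\E e^{\mathrm i\phi U}|^2)/2$ with $2\pi/M\le|\phi|\le\pi$. If $|\phi|\le\pi/b$, then
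\[
1-|\E e^{\mathrm i\phi U}|^2=\E[1-\cos\phi(U-U')]\ge\frac{2\phi^2}{\pi^2}\cdot\frac{b^2-1}6\ge\frac{b^2}{M^2}.
\]
Otherwise $|\E e^{\mathrm i\phi U}|\le1/(b\sin(\pi/(2b)))\le1/\sqrt2$. So these eigenvalues lie in $[0,1-b^2/(4M^2)]$. Given $\theta^0$, the density of $\theta^T$ relative to the uniform law is therefore at most $(1+1/(2D))^D\le2$.

Pad the lists to length $J$, and fix one entry $F(\theta)$ and one entry $F'(Y)$. Let $\eta'=\eta/J^2$, $q=(\eta')^{5T}$, and $\delta=4\sqrt T\epsilon$. Call a value $z$ of $F$ \emph{heavy} if $P(\|F(\theta)-z\|\le\delta)\ge q$. A maximal set of heavy values with mutual distances above $2\delta$ has at most $1/q$ points, and every heavy value is within $2\delta$ of it. Let $\mathcal N$ be the union of these sets over the $J$ entries $F$. By a union bound over pairs of entries, it suffices to show that
\[
E=\{\|F(\theta)-F'(Y)\|\le\epsilon\text{ and }F(\theta)\text{ is not heavy}\}
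\]
has $P(E)\le\eta'$.

Assume that $P(E)>0$ and let $Q=P(\cdot\,|E)$. Under $Q^*$, the chain $(\theta^t)$ is reversible and $F$ moves by at most $2\epsilon$ per step. Applying $1-x^T\le T(1-x)$ to the eigenvalues of its transition matrix gives
\[
\E\|F(\theta^T)-F(\theta^0)\|^2\le T\,\E\|F(\theta^1)-F(\theta^0)\|^2\le4T\epsilon^2 .
\]
Let $E'$ be the event that $F(\theta^0)$ is not heavy and $\|F(\theta^T)-F(\theta^0)\|\le\delta$. Then $Q^*(E')\ge3/4$, whereas mixing gives $P^*(E')\le2q$.

The probability of a path is the product of its $2T$ pair probabilities divided by the marginal probabilities of its interior vertices. Hence $D_{KL}(Q^*\|P^*)$ equals $2T\,D_{KL}(Q\|P)=2T\log(1/P(E))$ minus a sum of divergences between marginals. The data processing inequality for the event $E'$ now gives
\[
2T\log\frac1{P(E)}\ge\frac34\log\frac1{2q}-\log2=\frac{15T}4\log\frac1{\eta'}-\frac74\log2\ge2T\log\frac1{\eta'}.\qedhere
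\]
\end{proof}

\subsection{A General Lower Bound}
We will pair one sample $X_1$ with $K+1$ different samples for the other levels, one for each smoothness value. Intuitively, the function selected from $\mathcal V_1$ in scenario $k$ must follow the density of $X_1$ at the widths $h_j$ with $j\ge k$, and must ignore it at the widths with $j<k$. This triangular pattern forces $K+1$ linearly independent functions into a space of dimension $K$.

Let $s=\lceil\bar\beta\rceil+1$ and $B=2ds+11$. We write $x\ll y$ for $x\le\Lambda^{-B}y$.

\begin{lemma}\label{lower}
Let $N$ exceed a constant depending only on $d,m,\bar\beta$, and the $a_l$. Let $K\le\Lambda$, $0<\beta_1\le\dots\le\beta_{K+1}\le\bar\beta$, $\gamma\le\beta_1$, and $\epsilon_1,\dots,\epsilon_{K+1}\ge1/N$. Let $\omega_1,\dots,\omega_{K+1}$ be positive weights with $\omega_1=1$ and $\omega_{k+1}\le\omega_k/3$. Suppose that each $j\in[K]$ has a width $h_j$ and an amplitude $A_j$ such that
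\begin{description}
\item[(A1)] $\nu_j\ll h_j^{\beta_j}$ and $\nu_j\ll A_j\ll\min\{\omega_j,\ h_j^\gamma,\ \nu_j\sqrt{D_j}\}$,
\item[(A2)] $\epsilon_k\omega_j/\omega_k\ll\min\{A_j,\ h_j^{\beta_k}\}$ for $k\le j$,
\item[(A3)] $\epsilon_k\omega_j/\omega_k\ll\nu_j$ for $k>j$.
\end{description}
Then every estimator of dimension $K$ has $R_N(\beta_k)>\epsilon_k$ for some $k\in[K+1]$.
\end{lemma}

\begin{proof}
Suppose that $R_N(\beta_k)\le\epsilon_k$ for all $k$. Relabel the levels so that $a_1\le a_2$. The assumptions imply
\begin{equation}\label{basic}
\epsilon_k\ll1,\qquad\Lambda^{4B}\le D_j\le N,\qquad A_j\ge N^{-1/2},\qquad\omega_j/\omega_k\le N .
\end{equation}

\medskip\noindent\emph{Step 1: The scenarios.}
Let $\psi(t)=\prod_{i=1}^d(t_i(1-t_i))^s$ on the unit cube and $\psi=0$ elsewhere. Let $\psi_{j,i}$ be its copy on the $i$-th cell of width $h_j$. For $0\le\beta\le\bar\beta$, we have $\|\sum_iz_i\psi_{j,i}\|_{C^\beta}\le Ch_j^{-\beta}\max_i|z_i|$.

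Put $M_j=\lceil\Lambda A_j/\nu_j\rceil$. For $y\in\mathbb Z_{M_j}$, let $\chi_j(y)$ be the cyclic distance from $y$ to $0$ divided by $M_j$. Draw independent uniform vectors $\theta_j\in\mathbb Z_{M_j}^{D_j}$, $j\in[K]$, and set
\[
W_j=A_j\sum_i\chi_j(\theta_{j,i})\psi_{j,i},\qquad W=\sum_jW_j,\qquad f=\frac{e^W}{\int e^W}.
\]
Define
\[
b_{jk}=\Bigl\lceil M_j\min\Bigl\{1,\frac{h_j^{\beta_k}}{\Lambda^2A_j}\Bigr\}\Bigr\rceil\quad(k\le j),\qquad b_{jk}=2\quad(k>j).
\]
By (A1), $2\le b_{jk}\le M_j$. For each $k\le j$, pass $\theta_j$ through an independent $(M_j,b_{jk})$-channel, with output $Y_{jk}$. For $k\in[K+1]$, define the density $f_k$ like $f$, except that for every $j\ge k$ the vector $\theta_j$ is replaced by the second components of $Y_{jk}$. In particular $f_{K+1}=f$. The bound on sums of bumps gives
\[
\|\log f\|_{C^\gamma},\quad\|\log f_k\|_{C^\gamma},\quad\|\log(f/f_k)\|_{C^{\beta_k}}\ \le\ CK\Lambda^{-2}=o(1).
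\]

In \emph{scenario $k$}, level $1$ has probability $w=2/(m+1)$ and input density $f$. Every other level has probability $1/(m+1)$ and input density $f_k$. Then $p=wf+(1-w)f_k$, each $\pi_l$ is a fixed smooth function of $\log(f/f_k)$, and $\pi_1/\pi_2=2f/f_k$. Hence the pair always belongs to $\mathcal P(\beta_k)$.

Let $T_{jk}$ be the number $T$ of Lemma \ref{compress} for $(M_j,b_{jk},D_j)$. Then $\sqrt{T_{jk}}\le C\sqrt\Lambda\,M_j/b_{jk}$. The ratio $M_j/b_{jk}$ is at most $\Lambda A_j/\nu_j$ for all $k$, and at most $\Lambda^2A_j/\min\{A_j,h_j^{\beta_k}\}$ for $k\le j$. So (A1)--(A3) give
\begin{equation}\label{T}
\sqrt{T_{jk}}\,\epsilon_k\,\omega_j/\omega_k\le\Lambda^{3-B}A_j,\qquad T_{jk}\le C\Lambda^{3-2B}D_j .
\end{equation}

\medskip\noindent\emph{Step 2: A coupling and a reference law.}
Since $1\le\int e^W\le2$, there is $z\in[1,2]$ such that the event $\Omega=\{z\le\int e^W\le z+1/N\}$ has probability at least $1/N$.

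Under the law $\PP$, the parameters of Step 1 are conditioned on $\Omega$. Independently, we draw the seed and one multinomial vector $(N_1,\dots,N_m)$ with the above level probabilities. Then $X_1$ consists of $N_1$ independent points from $f$. For each $k$, we draw a sequence $Z_k$ of $N$ independent points from $f_k$, and its consecutive blocks of lengths $N_2,\dots,N_m$ serve as $X_2,\dots,X_m$ in scenario $k$. After random interleaving, each scenario has the correct sampling law given the parameters. All scenarios share the same space $\mathcal V_1$.

Under the reference law $\PP_0$, we do not condition on $\Omega$, and $X_1$ is a randomly ordered Poisson process with intensity $wNe^W/z$. The seed and the $Z_k$ are drawn as before. On $\Omega$, the Poisson mean lies in $[wN,wN+1]$. The law $\mathrm{Bin}(N,w)$ is that of a $\mathrm{Poi}(wN)$ variable conditioned on an event of probability at least $c/\sqrt N$, and $\mathrm{Poi}(wN)\le e\,\mathrm{Poi}(\mu)$ for $\mu\in[wN,wN+1]$. Thus, as laws of the parameters, the seed, $X_1$, and the $Z_k$,
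\begin{equation}\label{dom}
\PP\le CN^{3/2}\PP_0\le N^2\PP_0 .
\end{equation}

Let $\mathcal U$ be the union of the spaces $\mathcal V_1$ over all count vectors with sum $N$ that are compatible with $X_1$. Let $\mathcal U_k$ be the union, over all count vectors with sum $N$, of the spaces $\mathcal V_2$ computed from the corresponding prefix of $Z_k$. Put
\[
\Phi_l(u)=\log\min\{\max\{u,a_l\},N^4\}.
\]
A monotone image of a $K$-dimensional function space has pseudo-dimension at most $K$. By \cite{haussler}, a $[0,1]$-valued class of pseudo-dimension $K$ has $\delta$-packing number at most $e(K+1)(2e/\delta)^K$ in $L^1$ of any probability measure. There are at most $(N+1)^m$ count vectors. Hence $\Phi_1(\mathcal U)$ and $\Phi_2(\mathcal U_k)$ have $(1/N)$-nets in $L^2$ of size at most $J$, where $\log J\le C\Lambda^2$. Greedy selection among rational coefficient vectors makes these nets measurable.

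\medskip\noindent\emph{Step 3: Consequences of accuracy.}
By Markov's inequality, with $\PP$-probability at least $1/2$, every scenario $k$ has $\|\hat{\bm\pi}-\bm\pi\|_2\le4\Lambda\epsilon_k$. Consider such an outcome. From now on, $u_k\in\mathcal V_1$ and $u_k'\in\mathcal U_k$ denote the functions selected for levels $1$ and $2$ in scenario $k$.

Call $x$ \emph{bad} for scenario $k$ if $|\hat{\bm\pi}-\bm\pi|>1/(8m)$ or $\max\{\alpha_1,\alpha_2\}>N^4$ at $x$. By (\ref{form}), the bad points have measure at most $C\Lambda^2\epsilon_k^2$. At any other point, $\pi_1/\pi_2=2+o(1)$ implies $\alpha_1>\alpha_2\ge a_2\ge a_1$. So the clipping in (\ref{form}) is inactive there, and $u_k=\alpha_1\in[a_1,N^4]$. The difference $\Phi_1(u_k)-\Phi_2(u_k')-\log(\pi_1/\pi_2)$ is bounded by $C\Lambda$ at bad points and by $C|\hat{\bm\pi}-\bm\pi|$ elsewhere. Thus
\begin{equation}\label{close}
\|\Phi_1(u_k)-\Phi_2(u_k')-\log(2f/f_k)\|_2\le C\Lambda^2\epsilon_k\qquad(k\in[K+1]).
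\end{equation}
Since $\dim\mathcal V_1\le K$, there are real numbers $c_k$ with
\begin{equation}\label{relation}
\sum_{k=1}^{K+1}c_ku_k=0,\qquad\max_k|c_k|=1 .
\end{equation}
At a point that is bad for no scenario, let $j$ maximize $\omega_j|c_j|u_j$. At this point,
\begin{equation}\label{dominant}
a_1\le u_k\le N^4\quad\text{and}\quad\omega_k|c_k|u_k\le\omega_j|c_j|u_j\qquad(k\in[K+1]).
\end{equation}
Because $\sum_{k<j}\omega_j/\omega_k\le1/2$ and $\omega_j/\omega_k\le N$, it follows that
\begin{equation}\label{partial}
\Bigl|\sum_{k\le j}c_ku_k\Bigr|\ge\frac{|c_j|u_j}2\ge\frac{a_1}{2N}.
\end{equation}
In view of (\ref{relation}), $j\ne K+1$. The bad sets have total measure $o(1)$. So, for some $j\in[K]$, (\ref{dominant}) holds on a set $S$ of measure at least $3/(4K)$.

Let $\mathcal E_j$ be the event that $\Omega$ occurs and that there exist $u_k\in\mathcal U$, $u_k'\in\mathcal U_k$, and $c_k$ satisfying (\ref{close}), (\ref{relation}), and (\ref{dominant}) on a set $S$ of measure at least $3/(4K)$. This event no longer refers to the tuning rule. Using outer probabilities if necessary, we have shown that
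\begin{equation}\label{half}
\sum_{j=1}^K\PP(\mathcal E_j)\ge\frac12 .
\end{equation}
In the remaining steps, we fix $j$, work under $\PP_0$, and bound $\PP_0(\mathcal E_j)$.

\medskip\noindent\emph{Step 4: The sample $X_1$ factors through a channel.}
Fix the vectors $\theta_{j'}$ with $j'\ne j$. Given $\theta_j$, the restrictions of $X_1$ to the cells of width $h_j$ are independent. Let $\Gamma_y$ be the law of the restriction to cell $i$ when $\theta_{j,i}=y$. The intensities of $\Gamma_{y-1}$ and $\Gamma_y$ are at most $CN$ and differ by a factor $1+O(A_j/M_j)$. Their squared Hellinger distance is therefore at most $C(N/D_j)(A_j/M_j)^2\le C\Lambda^{-2}$.

So the minimum of the measures $\Gamma_{y-1}$ and $\Gamma_y$ has mass at least $1/2$. Let $\bar\Gamma_y$ be its normalization, which is bounded by both $2\Gamma_{y-1}$ and $2\Gamma_y$. Pass $\theta_j$ through a fresh $(M_j,2)$-channel, with output $Y$. If $Y_i=(1,y)$, draw the points of cell $i$ from $\bar\Gamma_y$. If $Y_i=(0,y)$, draw them from the probability measure $2\Gamma_y-\frac12\bar\Gamma_y-\frac12\bar\Gamma_{y+1}$. Given $\theta_{j,i}=y$, the resulting mixture is exactly $\Gamma_y$.

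We can therefore realize $\PP_0$ from $\theta_j$ and independent \emph{auxiliary variables}. These are the other $\theta_{j'}$, the noises of all channels, the seed, and uniform variables that generate $X_1$ from $Y$ and each $Z_k$ from $f_k$.

\medskip\noindent\emph{Step 5: Compression.}
For each $k$, we apply Lemma \ref{compress} conditionally, with $\eta=N^{-4}$ and $\epsilon=C\Lambda^2\epsilon_k$.
\begin{itemize}
\item If $k\le j$, we condition on all auxiliary variables except the noise of $Y_{jk}$. The net of $\Phi_1(\mathcal U)-\log f$ is then a function of $\theta_j$. The net of $\Phi_2(\mathcal U_k)+\log(2/f_k)$ is a function of $Y_{jk}$.
\item If $k>j$, we condition on all auxiliary variables except the noise of $Y$. The net of $\Phi_2(\mathcal U_k)+\log(2f/f_k)$ is then a function of $\theta_j$. The net of $\Phi_1(\mathcal U)$ is a function of $Y$.
\end{itemize}
We obtain sets $\mathcal N_1,\dots,\mathcal N_{K+1}$ with $\log\#\mathcal N_k\le C\Lambda^2T_{jk}$. They depend only on the auxiliary variables, so they are jointly independent of $\theta_j$. Discard the exceptional events of the lemma, whose total probability is at most $(K+1)N^{-4}$.

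Suppose that $\mathcal E_j$ occurs. Put $v_k=u_k/f$ for $k\le j$ and $v_k=u_k$ for $k>j$. By (\ref{close}) and Lemma \ref{compress}, there are $g_k\in\mathcal N_k$ with $\|\log v_k-g_k\|_{L^2(S)}\le C\Lambda^2\sqrt{T_{jk}}\epsilon_k$. By (\ref{T}), this is at most $C\Lambda^{5-B}A_j\omega_k/\omega_j$. Chebyshev's inequality then gives
\begin{equation}\label{point}
|\log v_k-g_k|\le\Lambda^{7-B}A_j\omega_k/\omega_j\le1\qquad(k\in[K+1])
\end{equation}
on $S$, except on a set of measure $C(K+1)\Lambda^{-4}$. The remaining set $S'$ has measure at least $1/(2K)$.

\medskip\noindent\emph{Step 6: Counting.}
The relation (\ref{relation}) can be rewritten on $S'$ as
\begin{equation}\label{quot}
f=-\frac{\sum_{k>j}c_kv_k}{\sum_{k\le j}c_kv_k}.
\end{equation}
By (\ref{partial}), the numerator and the denominator both have modulus at least $|c_j|u_j/4$. Round each $c_k$ to the nearest multiple $\tilde c_k$ of $N^{-7}$. By (\ref{basic}), (\ref{dominant}), (\ref{partial}), and (\ref{point}), we have on $S'$
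\[
|\tilde c_ke^{g_k}-c_kv_k|\le CN^{-3}+C|c_k|u_k\,\Lambda^{7-B}A_j\omega_k/\omega_j\le C\Lambda^{7-B}A_j\,|c_j|u_j .
\]
Let $\tilde f$ be the right side of (\ref{quot}) with $\tilde c_ke^{g_k}$ in place of $c_kv_k$. Then $|\log\tilde f-\log f|\le C\Lambda^{8-B}A_j$ on $S'$. Define
\[
H=A_j^{-1}\Bigl(\log\tilde f+\log z-\sum_{j'\ne j}W_{j'}\Bigr),
\]
with $H=0$ where this is undefined. On $\Omega$ we have $\log f=W-\log z+O(1/N)$. Therefore
\begin{equation}\label{fit}
\Bigl|H-\sum_i\chi_j(\theta_{j,i})\psi_{j,i}\Bigr|\le\Lambda^{9-B}
\end{equation}
on a set of measure at least $1/(2K)$. As the $g_k$ and $\tilde c_k$ vary, $H$ ranges over a family that is independent of $\theta_j$. By (\ref{T}), the logarithm of its size is at most $C\Lambda^3\max_kT_{jk}\le C\Lambda^{6-2B}D_j$.

Fix one $H$. The measure of the set on which (\ref{fit}) holds is a sum of $D_j$ independent variables with values in $[0,1/D_j]$. Outside a fraction $2d\Lambda^{-2}$ of cell $i$, we have $\psi_{j,i}\ge c\Lambda^{-2ds}$. Also, $\chi_j(\theta_{j,i})$ falls in a given interval of length $\delta$ with probability at most $2\delta+2/M_j$. The mean of the sum is thus at most
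\[
2d\Lambda^{-2}+C\Lambda^{9+2ds-B}+2/M_j\le C\Lambda^{-2}\le1/(4K).
\]
By Hoeffding's inequality, the sum reaches $1/(2K)$ with probability at most $\exp(-D_j/(8K^2))$. A union bound over $H$ and (\ref{basic}) give
\[
\PP_0(\mathcal E_j)\le(K+1)N^{-4}+\exp\Bigl(C\Lambda^{6-2B}D_j-\frac{D_j}{8\Lambda^2}\Bigr)\le(K+2)N^{-4}.
\]
With (\ref{dom}) and (\ref{half}), this yields $1/2\le K(K+2)N^{-2}$, which is false for large $N$.
\end{proof}

\subsection{Proofs of the Theorems}
We write $r_k=r(\beta_k)$ and use the identity $r_kd/\beta_k=1-2r_k$.

\begin{proof}[Proof of Theorem \ref{count}]
For (a), apply Lemma \ref{upper} with widths of order $N^{-1/(2\beta_k+d)}$ for the chosen values.

For (b), let $\tau>0$ be small and put $t_k=(3+3d/(2\beta_1))^k\tau$. We apply Lemma \ref{lower} with
\[
\epsilon_k=N^{-r_k+\tau},\quad\omega_k=N^{(r_1-t_1)-(r_k-t_k)},\quad A_j=N^{-r_j+2t_j},\quad h_j^{\beta_j}\asymp N^{-r_j+3t_j}.
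\]
Then
\[
\nu_j\asymp N^{-r_j-3dt_j/(2\beta_j)},\qquad\epsilon_k\omega_j/\omega_k=N^{-r_j+t_j-t_k+\tau}.
\]
We have $\nu_j\ll A_j\ll h_j^{\beta_j}\le h_j^\gamma$. If $\tau$ is small enough, we also have $\omega_{k+1}\le\omega_k/3$, $A_j\ll\omega_j$, and $A_j\ll\nu_j\sqrt{D_j}$, because $r_{k+1}>r_k$, $r_1>0$, and $r_j<1/2$. This proves (A1). For $k\le j$, $\epsilon_k\omega_j/\omega_k\le N^{-r_j+t_j}\ll A_j\le h_j^{\beta_k}$, which is (A2). For $k>j$,
\[
t_j-t_k+\tau\le2t_j-t_{j+1}=-\bigl(1+3d/(2\beta_1)\bigr)t_j,
\]
which gives (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $n=N^{K/(K+2\Delta)}$, so that $n\ge\sqrt N$ and $N=n^{1+2\Delta/K}$. Define $\beta_1,\dots,\beta_{K+1}$ by $r_k=r(\beta_-)+(k-1)\Delta/K$, and let $h_j=1/\lceil n^{1/(2\beta_j+d)}\rceil$ for $j\in[K]$. These widths are nondecreasing, and
\begin{equation}\label{grid}
h_j^{\beta_j}\asymp n^{-r_j},\qquad D_j\asymp n^{1-2r_j},\qquad\nu_j\asymp n^{-r_{j+1}}.
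\end{equation}

For $\beta\in[\beta_j,\beta_{j+1}]$, both $h_j^\beta$ and $\nu_j$ are at most $Cn^{-r(\beta)}$. Lemma \ref{upper} gives $R_N(\beta)\le Cn^{-r(\beta)}\le(cn)^{-r(\beta)}$, which proves (a).

For (b), take $c\le\Delta/(6B)$. The bound on $K$ then gives $n^{\Delta/K}\ge\Lambda^{3B}$ and $3^K=N^{o(1)}$. We apply Lemma \ref{lower} with the same widths and
\[
\epsilon_k=n^{-r_k}\Lambda^{-3B},\qquad\omega_k=3^{1-k},\qquad A_j=n^{-r_1}\Lambda^{-B-1}.
\]
By (\ref{grid}), $\nu_j\le Cn^{-r_j}\Lambda^{-3B}$, so $\nu_j\ll h_j^{\beta_j}$ and $\nu_j\ll A_j$. We have $A_j\ll\omega_j$ and $A_j\ll h_1^{\beta_1}\le h_j^\gamma$. Condition (\ref{range}) says that $r_K+r_{K+1}-r_1\le1/2$. Hence
\[
\nu_j\sqrt{D_j}\asymp n^{1/2-r_j-r_{j+1}}\ge n^{-r_1},
\]
which completes (A1). For $k\le j$, we have $\omega_j\le\omega_k$, $\epsilon_k\ll A_j$, and $\epsilon_k\ll h_k^{\beta_k}\le h_j^{\beta_k}$. This proves (A2). For $k>j$, we have $3^{k-j}\epsilon_k\le3\epsilon_{j+1}\ll\nu_j$, which is (A3). Thus $R_N(\beta_k)>n^{-r_k}\Lambda^{-3B}$ for some $k$, and so $\neff\le n\Lambda^{3B/r_1}$.
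\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If the lower limit is positive, apply Theorem \ref{exact}(a) with $K=\lfloor c'\log N/\log\log N\rfloor\le K_N$ for a small $c'>0$. The loss $N^{2\Delta/(K+2\Delta)}$ is then at most a power of $\log N$.

Otherwise $K_N=o(\log N/\log\log N)$ along a subsequence. Shrinking the interval can only increase $\neff$, so we may assume that $\beta_+\le2\beta_-+d/2$. Theorem \ref{exact}(b) gives $N/\neff\ge N^{2\Delta/(K_N+2\Delta)}(\log N)^{-C}$. Along the subsequence, this exceeds every power of $\log N$.
\end{proof}

\begin{remark}[Scope]
The lower bounds are worst-case statements about the Dirichlet mean. They rely on the fact that a single level cannot tell whether the roughness of its density comes from $p$ or from $\pi_l$. They therefore do not cover input densities known to be smoother than all candidates for $\bm\pi$, nor fits that use the true $p$ as a base measure. In \cite{oura}, $p$ is given but the algorithm does not use it. The bounds also do not cover a continuous length scale learned jointly from all levels, whose fits need not span a space of small dimension.
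\end{remark}

\section{Example}\label{example}
\subsection{Setup}
We take $d=2$ and $m=3$, as in the path planning study of \cite{oura}, and evaluate the theorems analytically. The input density is Lipschitz, so $\gamma=1$. The smoothness of $\bm\pi$ is an unknown value in $[1,5]$. Then $r(\beta_-)=1/4$, $r(\beta_+)=5/12$, and $\Delta=1/6$. Condition (\ref{range}) holds for $K=1$ and $K=2$.

\subsection{Result}
Table \ref{table} lists the best effective sample sizes and the error guarantees that correspond to them. A \textsf{DLGP} with a fixed $\lambda$ has $\neff$ at most $N^{3/4}$, up to logarithms. Tuning $\lambda$ raises this ceiling to $N^{6/7}$, and no kernel, hyper-prior, or tuning rule raises it further. Algorithm \ref{alg} attains $N^{6/7}$ with two widths of orders $N^{-3/14}$ and $N^{-1/7}$.

\begin{table}[ht]
\centering
\caption{Best effective sample sizes for $d=2$, $\gamma=1$, and $\beta\in[1,5]$, up to logarithms. The last three columns show the guarantee $\neff^{-r(\beta)}$.}\label{table}
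\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c|ccc}\hline
dimension & $\neff$ & $\beta=1$ & $\beta=2$ & $\beta=5$\\\hline\hline
$K=1$ (includes fixed $\lambda$) & $N^{3/4}$ & $N^{-3/16}$ & $N^{-1/4}$ & $N^{-5/16}$\\
$K=2$ (includes tuned $\lambda$) & $N^{6/7}$ & $N^{-3/14}$ & $N^{-2/7}$ & $N^{-5/14}$\\
$K=\lfloor c\log N/\log\log N\rfloor$ & $N$ & $N^{-1/4}$ & $N^{-1/3}$ & $N^{-5/12}$\\\hline
\end{tabular}
\end{table}

For $K=2$, the proof uses the values $\beta=1,2,5$, and $\bm\pi$ is constant in its last scenario. Hence, if a \textsf{DLGP} improves on both $N^{-3/14}$ at $\beta=1$ and $N^{-2/7}$ at $\beta=2$ by a power of $N$, then its error is at least $N^{-5/14}$, up to logarithms, for some Lipschitz input density and a system whose level probabilities do not depend on the input. On that system, the plain frequencies $N_l/N$ have error $O(N^{-1/2})$.

\section{Conclusion}
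We studied pseudo-counts that are fitted level by level, without the true input density, and then combined through $K$ jointly tuned linear coefficients. When the input density may be as rough as the roughest probability vector, each coefficient provides minimax optimality at exactly one more smoothness value. Under condition (\ref{range}), the best effective sample size is $N^{K/(K+2\Delta)}$ up to logarithms. Improving the priors or the choice of $\lambda$ therefore cannot make the \textsf{DLGP} adaptive in this setting. Two questions remain open: 1) the exact exponent for $K\ge2$ when (\ref{range}) fails, and 2) whether the mean and standard deviation of an actual LGP posterior can attain the bound for $K=2$.

\end{document}
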